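\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}

\title{Competition and Cooperation via Tangent Lines: A short proof for the mean field Faustmann model with fixed restart level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of Christensen, Neumann and Sohr on long term average harvesting with mean field interaction. The resource is an ergodic one-dimensional diffusion with unimodal drift that satisfies their boundary conditions. Each harvest has a fixed cost and restarts the process at a fixed level, and the price is a positive, continuous, nonincreasing function of the harvesting rate in the market. Under competition there is exactly one threshold equilibrium. Under cooperation a threshold strategy is optimal, and its threshold is at least the competitive one. We derive these statements from one linear inequality between the volume and the number of harvests, which follows from It\^o's formula and a tangent line to the expected hitting time.
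\end{abstract}

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe competition in a large population of small agents. If the agents instead agree on a common strategy, one arrives at a mean field type control problem; see \cite{CDL} for the relation between the two. Explicit solutions are rare in both cases.

One solvable class was found by Christensen, Neumann and Sohr \cite{CNS}. They start from the stochastic Faustmann problem of when to cut a forest \cite{Wil,Alv} and let the price of wood depend on the harvesting rate of the whole market. Their main result has three parts: the game has a unique equilibrium in threshold strategies (Theorems 4.1 and 4.2 there), a threshold strategy is optimal among stationary strategies in the control problem (Theorem 5.1), and the cooperative threshold is at least the competitive one (Theorem 6.1).

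The proof in \cite{CNS} first solves the problem with a fixed price, by a verification theorem, an auxiliary stopping problem and a coupling argument for transversality; see also \cite{CS}. The implicit function theorem then gives continuity of the optimal threshold in the parameters, which is used to find a fixed point for the game and a Lagrange multiplier for the control problem. The closest later work is by Helmes, Stockbridge and Zhu \cite{HSZ1,HSZ2}, who add a running reward, let the agent choose the restart level, and prove cooperative optimality beyond stationary strategies. They treat the fixed price problem by quasi-variational inequalities, the game by a fixed point argument, and the control problem by a Lagrange-type identity that rests on an asymptotic analysis of optimal thresholds. We do not consider their model.

In this paper we prove all three parts of the result of \cite{CNS}, under the assumptions made there, from two observations. Let $\xi(y)$ be the mean time the forest needs to grow to size $y$. First, if each harvest at size $y$ is charged $\xi(y)$ units of time, then the expected charge up to time $T$ is at most $T$ plus a constant, whatever the strategy. Second, the tangent to $\xi$ at any relevant threshold lies below $\xi$. Together they bound the harvested volume by an affine function of the number of harvests, and the threshold strategy attains the bound in the long run. The game then reduces to one monotone scalar equation. For the control problem, the bound says that a given harvesting rate, and hence a given revenue, cannot be achieved with less frequent harvests than under a threshold strategy. No value function, stopping problem, coupling or implicit function is needed. The tangent plays the role of the multiplier in \cite{CNS}, but it is explicit in the threshold and does not have to be searched for. The argument also covers nonstationary strategies and prices that are only continuous and nonincreasing.

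The ingredients have clear precedents. The concave--convex shape of $\xi$, the formula for $\xi''$ behind it, the first order condition for thresholds and the comparison argument are from \cite{CNS}; we prove what we use. The definition of the harvesting rate of a nonstationary strategy is from \cite{HSZ1}, and It\^o's formula is applied to $\xi$ along controlled paths in \cite{HSZ2}. Reading expected time as a moment constraint on the stopped process is familiar from Skorokhod embedding and constrained stopping \cite{Hob,AKKK}. Our contribution is to combine these into Proposition \ref{prop:key} and to read off both mean field problems from it.

Section \ref{sec:model} fixes the setting, and Section \ref{sec:prelim} contains the basic inequality. The three parts of the main result are proved in Sections \ref{sec:game}, \ref{sec:control} and \ref{sec:comparison}. The last two sections are supplements. Section \ref{sec:stock} applies the method to the second price mechanism of \cite{CNS}, where, as in that paper, the control problem needs an extra hypothesis. Section \ref{sec:example} treats logistic growth, for which we remove the assumption that $0$ is an entrance boundary.

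\section{Model and Standing Assumptions}\label{sec:model}

We recall the setting of \cite{CNS} and introduce the functions in terms of which the solutions are expressed.

\subsection{The Model}

Without harvesting, the volume of wood is a regular diffusion on $(0,\infty)$, given as the unique strong solution of
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,
\]
where $\mu$ and $\sigma>0$ are continuous. Its generator is $\A=\frac12\sigma^2\partial_x^2+\mu\partial_x$. We fix a restart level $y_0>0$ and a cost $K>0$ per harvest, and write
\[
s(x)=\exp\Big(-\int_{y_0}^x\frac{2\mu(u)}{\sigma^2(u)}\,du\Big),\qquad
m(x)=\frac{2}{\sigma^2(x)s(x)},\qquad M(x)=\int_0^xm(u)\,du .
\]

An \emph{admissible strategy} is a nondecreasing sequence $R=(\tau_n)_{n\ge1}$ of stopping times with $\tau_n\to\infty$ a.s., such that the volume $Y_n$ just before the $n$-th harvest is at least $y_0$. The controlled process $X^R$ is reset to $y_0$ at each $\tau_n$ and follows the equation above in between. The \emph{threshold strategy} $R(y)$, $y>y_0$, harvests whenever the volume is at least $y$. For a given strategy $R$ and initial state $x$, put
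\[
a_T=\frac1T\,\E_x\sum_{n:\tau_n\le T}(Y_n-y_0),\qquad
\nu_T=\frac1T\,\E_x\,\#\{n:\tau_n\le T\}.
\]
The reward of $R$ at a price $p>0$ and its harvesting rate are
\[
V_x(R,p)=\liminf_{T\to\infty}\,(p\,a_T-K\nu_T),\qquad z_x(R)=\limsup_{T\to\infty}a_T .
\]
Given a price function $\varphi$, an agent who uses $R$ in a population that uses $Q$ earns
\[
J_x(R,Q)=V_x\big(R,\varphi(z_x(Q))\big).
\]
We call $Q$ a \emph{mean field equilibrium} if $J_x(R,Q)\le J_x(Q,Q)$ for all $x$ and all admissible $R$. The \emph{mean field type control problem} is to maximize $J_x(R,R)$.

In \cite{CNS} the population uses a \emph{stationary} strategy: the harvesting times are finite and $\tau_{n+1}=\tau_n+\tau\circ\theta_{\tau_n}$, where $\theta$ is the shift and $\tau$ is a stopping time with $\E_{y_0}\tau<\infty$. The renewal reward theorem \cite[Section 3.6]{Ross} states that, for i.i.d.\ cycles of finite positive mean length with nonnegative rewards, the expected reward up to time $T$, divided by $T$, tends to the mean reward of a cycle divided by its mean length. For a stationary strategy it gives
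\begin{equation}\label{eq:renewal}
a_T\to\frac{\E_{y_0}X_\tau-y_0}{\E_{y_0}\tau},\qquad \nu_T\to\frac1{\E_{y_0}\tau}
\end{equation}
(see Remark \ref{rem:first} for the initial cycle). So $J_x(R,Q)$ is the functional of \cite{CNS} whenever $Q$ is stationary.

\subsection{Assumptions}

The conditions on the process are those of \cite[Assumption 2.1]{CNS}.

\begin{assumption}\label{ass:process}
\begin{enumerate}[(i)]
\item $X$ is positively recurrent, its stationary law has a finite mean, and $0$ is an entrance boundary. In particular, $\int_0^{y_0}s(v)\,dv=\infty$ and $\int_0^{y_0}s(v)M(v)\,dv<\infty$.
\item For some $y_1\ge y_0$, the drift $\mu$ is nondecreasing on $(0,y_1]$ and strictly decreasing on $[y_1,\infty)$.
\item $s(x)\to\infty$ as $x\to\infty$.
\end{enumerate}
\end{assumption}

Define $\xi(x)=\int_{y_0}^xs(v)M(v)\,dv$ for all $x>0$. This is a $C^2$ function with $\xi'>0$ and
\[
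\A\xi=1,\qquad \xi(y_0)=0,\qquad \xi(0+)>-\infty,\qquad \lim_{x\to\infty}\xi'(x)=\infty .
\]
As $\xi$ is bounded on $(0,y]$, optional stopping of $\xi(X_t)-t$ shows that the mean time to reach $y$ from $x\le y$ is $\xi(y)-\xi(x)$. By \eqref{eq:renewal}, the harvesting rate of $R(y)$ and its reward at price $p$ are therefore
\[
k(y)=\frac{y-y_0}{\xi(y)},\qquad G_p(y)=p\,k(y)-\frac K{\xi(y)} .
\]
With $k(y_0)=1/\xi'(y_0)$, the function $k$ is positive and continuous on $[y_0,\infty)$ and vanishes at infinity. Let $\hat z$ be its maximum.

\begin{assumption}\label{ass:price}
The price function $\varphi:[0,\hat z]\to(0,\infty)$ is continuous and nonincreasing.
\end{assumption}

This is implied by \cite[Assumption 2.7]{CNS}. Proposition \ref{prop:key} will show that all harvesting rates lie in $[0,\hat z]$, so that $J_x$ is well defined.

\section{Preliminaries}\label{sec:prelim}

Throughout this section Assumption \ref{ass:process} is in force. We begin with the probabilistic step.

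\begin{lemma}\label{lem:time}
For every admissible strategy and all $x,T>0$,
\[
\E_x\sum_{n:\tau_n\le T}\xi(Y_n)\le T+\xi(x)-\xi(0+).
\]
\end{lemma}

\begin{proof}
Since $\A\xi=1$ and $\xi(y_0)=0$, It\^o's formula shows that
\[
L_t=\xi(X^R_t)-\xi(x)+\sum_{n:\tau_n\le t}\xi(Y_n)-t
\]
is a continuous local martingale with $L_0=0$. As $\xi(Y_n)\ge0$ and $\xi\ge\xi(0+)$, it is bounded below by a constant on $[0,T]$. Fatou's lemma gives $\E_xL_T\le0$, and the claim follows.
\end{proof}

The analytic step concerns the tangent to $\xi$ at $y\ge y_0$. It meets the horizontal axis at $y_0+\ell(y)$, where
\[
\ell(y)=y-y_0-\frac{\xi(y)}{\xi'(y)} .
\]
Directly from the definitions, on $(y_0,\infty)$ we have
\begin{equation}\label{eq:id}
k=\frac{\ell}{\xi}+\frac1{\xi'},\qquad
\ell'=\frac{\xi\,\xi''}{(\xi')^2},\qquad
k'=-\frac{\xi'}{\xi^2}\,\ell,\qquad
G_p'=\frac{\xi'}{\xi^2}\,(K-p\ell).
\end{equation}

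\begin{lemma}\label{lem:tangent}
There is $\hat y\ge y_0$ with the following properties. On $[y_0,\hat y]$ we have $\ell\le0$. On $[\hat y,\infty)$, the function $\ell$ increases strictly from $0$ to $\infty$, and $k$ decreases strictly from $\hat z$ to $0$. Finally,
\begin{equation}\label{eq:tangent}
w-y_0\le\ell(y)+\frac{\xi(w)}{\xi'(y)}\qquad\text{for all }w\ge y_0,\ y\ge\hat y .
\end{equation}
\end{lemma}

\begin{proof}
We have $(1/s)'=\mu m$. Near $0$ the drift is monotone and so does not change sign; hence $1/s$ is monotone there. Its limit at $0$ is zero, because $s$ is not integrable at $0$. Thus $1/s(x)=\int_0^x\mu(u)m(u)\,du$, and $\A\xi=1$ becomes
\[
\frac{\sigma^2(x)}{2s(x)}\,\xi''(x)=\int_0^x\big(\mu(u)-\mu(x)\big)m(u)\,du .
\]
The integral is nonpositive for $x\le y_1$. It is strictly increasing for $x\ge y_1$, since raising $x$ increases the integrand and adds an interval on which it is positive. As $\xi'\to\infty$, there is thus a finite $y_2\ge y_1$ with $\xi''\le0$ on $[y_0,y_2]$ and $\xi''>0$ on $(y_2,\infty)$.

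By \eqref{eq:id} and $\ell(y_0)=0$, the function $\ell$ is nonpositive on $[y_0,y_2]$ and strictly increasing afterwards. It is positive somewhere, because $k>0$ tends to $0$ and so $k'<0$ somewhere. Let $\hat y$ be the zero of $\ell$ in $[y_2,\infty)$. Then $k'\ge0$ before $\hat y$ and $k'<0$ after it, which proves the claim about $k$.

For $y\ge\hat y$, let $d(w)$ be the right side of \eqref{eq:tangent} minus the left side. On $[y_2,\infty)$ the function $d$ is convex with $d(y)=d'(y)=0$, so it is nonnegative. On $[y_0,y_2]$ it is concave with $d(y_0)=\ell(y)\ge0$ and $d(y_2)\ge0$, so it is nonnegative there too. This proves \eqref{eq:tangent}. Letting $y\to\infty$ in \eqref{eq:tangent} gives $\liminf\ell(y)\ge w-y_0$ for every $w$, so $\ell\to\infty$.
\end{proof}

The point $\hat y$ is the largest maximizer of $k$; it is denoted by $\hat y_0$ in \cite{CNS}. The two lemmas combine into the inequality on which everything else rests.

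\begin{proposition}\label{prop:key}
For every admissible strategy $R$, every $x>0$ and every $y\ge\hat y$,
\begin{equation}\label{eq:key}
a_T\le\ell(y)\,\nu_T+\frac1{\xi'(y)}+o(1)\qquad(T\to\infty),
\end{equation}
with the convention $0\cdot\infty=0$. In particular, $z_x(R)\le\hat z$.
\end{proposition}

\begin{proof}
Put $w=Y_n$ in \eqref{eq:tangent}, sum over the harvests up to time $T$, and apply Lemma \ref{lem:time}. For the last claim take $y=\hat y$, where $\ell=0$ and $1/\xi'=k=\hat z$.
\end{proof}

\begin{remark}\label{rem:first}
The same estimate confirms that \eqref{eq:renewal} holds for every initial state. By \eqref{eq:tangent} and Lemma \ref{lem:time}, the first harvest contributes at most $1/\xi'(y)+o(1)$ to $a_T$ for every $y\ge\hat y$, hence nothing in the limit. For the later harvests, condition on $\tau_1$ and use the case $x=y_0$ with dominated convergence.
\end{remark}

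\section{The Mean Field Game}\label{sec:game}

For the game we choose the tangent according to the price.

\begin{thm}\label{thm:game}
Under Assumptions \ref{ass:process} and \ref{ass:price}, exactly one threshold strategy is a mean field equilibrium. Its threshold $y^g$ is larger than $\hat y$ and is the unique solution of
\begin{equation}\label{eq:equilibrium}
\varphi(k(y))\,\ell(y)=K .
\end{equation}
\end{thm}

\begin{proof}
Fix $p>0$. By Lemma \ref{lem:tangent}, the equation $p\,\ell(b)=K$ has a unique solution $b=b(p)$, and $b>\hat y$. By \eqref{eq:id}, $b$ is the only maximizer of $G_p$, and $G_p(b)=p/\xi'(b)$. Taking $y=b$ in \eqref{eq:key} and multiplying by $p$, we get
\begin{equation}\label{eq:best}
V_x(R,p)\le\frac p{\xi'(b)}=G_p(b)=V_x(R(b),p)\qquad\text{for all admissible }R .
\end{equation}
So $R(y)$ is optimal at the price $p$ if and only if $p\,\ell(y)=K$, and it is an equilibrium if and only if \eqref{eq:equilibrium} holds. By Lemma \ref{lem:tangent}, the left side of \eqref{eq:equilibrium} is nonpositive up to $\hat y$. From there it increases continuously and strictly from $0$ to $\infty$, because $\ell$ does and $\varphi\circ k$ is positive, continuous and nondecreasing. Hence it takes the value $K$ exactly once.
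\end{proof}

\section{The Mean Field Control Problem}\label{sec:control}

For the control problem we choose the tangent according to the harvesting rate. The common reward under a threshold strategy is
\[
H(y)=J_x(R(y),R(y))=k(y)\,\varphi(k(y))-\frac K{\xi(y)},\qquad y>y_0 .
\]

\begin{thm}\label{thm:control}
Under Assumptions \ref{ass:process} and \ref{ass:price}, the function $H$ attains its maximum. Every maximizer $y^*$ lies in $[\hat y,\infty)$ and satisfies
\[
J_x(R,R)\le H(y^*)=J_x(R(y^*),R(y^*))
\]
for all $x>0$ and all admissible, in particular all stationary, strategies $R$.
\end{thm}

\begin{proof}
The continuous function $H$ tends to $-\infty$ at $y_0$ and to $0$ at infinity, and it is positive once $\varphi(\hat z)(y-y_0)>K$. So it has a positive maximum. For $y<\hat y$, Lemma \ref{lem:tangent} provides $y'\ge\hat y$ with $k(y')=k(y)$, and $\xi(y')>\xi(y)$ gives $H(y')>H(y)$. Hence $y^*\ge\hat y$.

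Let $R$ be admissible and $z=z_x(R)\in[0,\hat z]$. If $z=0$, then $J_x(R,R)\le0<H(y^*)$. Otherwise take $T_j\to\infty$ with $a_{T_j}\to z$, and any $y>\hat y$ with $k(y)<z$. By \eqref{eq:key} and the first identity in \eqref{eq:id},
\[
\liminf_{j\to\infty}\nu_{T_j}\ge\frac{z-1/\xi'(y)}{\ell(y)}\ge\frac{k(y)-1/\xi'(y)}{\ell(y)}=\frac1{\xi(y)} .
\]
Therefore
\[
J_x(R,R)\le z\varphi(z)-\frac K{\xi(y)}\le H(y^*)+z\varphi(z)-k(y)\,\varphi(k(y)).
\]
Since $k$ maps $(\hat y,\infty)$ onto $(0,\hat z)$, we may let $k(y)\uparrow z$, and the claim follows.
\end{proof}

\section{Computation and Comparison of Solutions}\label{sec:comparison}

The equilibrium can be computed from \eqref{eq:equilibrium} by bisection. If $\varphi$ is differentiable, then by \eqref{eq:id} the condition $H'=0$ is the same equation with the price $\varphi(k)$ replaced by the marginal revenue $\varphi(k)+k\varphi'(k)$. The ordering of the thresholds needs no differentiability.

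\begin{thm}\label{thm:comparison}
Under Assumptions \ref{ass:process} and \ref{ass:price}, every optimal threshold $y^*$ of the control problem satisfies $y^*\ge y^g$.
\end{thm}

\begin{proof}
Let $p=\varphi(k(y^g))$, so that $y^g$ is the only maximizer of $G_p$. If $y^*<y^g$, then $y^*\ge\hat y$ gives $k(y^*)>k(y^g)$ and thus $\varphi(k(y^*))\le p$. It follows that $H(y^*)\le G_p(y^*)<G_p(y^g)=H(y^g)$, contrary to the optimality of $y^*$.
\end{proof}

This completes the proof of the main result.

\section{Prices depending on the standing volume}\label{sec:stock}

In \cite[Section 7]{CNS} the price depends on the stationary mean of the controlled process. For a stationary strategy $Q$ generated by $\tau$, this mean is
\[
c(Q)=\frac{\E_{y_0}\int_0^\tau X_t\,dt}{\E_{y_0}\tau}=\lim_{T\to\infty}\frac1T\,\E_{y_0}\int_0^TX^Q_t\,dt .
\]
We keep Assumption \ref{ass:process} and set
\[
\bar x(v)=\frac1{M(v)}\int_0^vu\,m(u)\,du,\qquad \eta(x)=\int_{y_0}^x\bar x(v)\,\xi'(v)\,dv .
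\]
The function $\bar x$ is strictly increasing and bounded; let $z_1=\bar x(y_0)$ and $z_2=\bar x(\infty)$. We have $\A\eta(x)=x$, and $\eta$ is bounded on each $(0,y]$. Optional stopping therefore gives $c(y):=c(R(y))=\eta(y)/\xi(y)$. This is an average of $\bar x$ over $[y_0,y]$, so
\[
z_1<c(y)<z_2,\qquad c(y_0+)=z_1,\qquad c'=(\bar x-c)\,\xi'/\xi>0 .
\]
Lemma \ref{lem:time} has the following counterpart.

\begin{lemma}\label{lem:stock}
Let $R$ be stationary. Then $z_1\le c(R)\le z_2$. If $\rho,\lambda\in\mathbb R$ and $g=\rho\xi+\lambda\eta$ is bounded below on $[y_0,\infty)$, then
\[
\limsup_{T\to\infty}\frac1T\,\E_{y_0}\sum_{n:\tau_n\le T}g(Y_n)\le\rho+\lambda c(R).
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $g(X^R_t)+\sum_{\tau_n\le t}g(Y_n)-\rho t-\lambda\int_0^tX^R_u\,du$ is a local martingale starting at $0$. The function $g$ is bounded below on $(0,\infty)$, and the number of harvests up to $T$ is integrable. So the local martingale has an integrable lower bound on $[0,T]$, provided that $\lambda\le0$ or $c(R)<\infty$. In that case Fatou's lemma gives the inequality. The choice $g=z_2\xi-\eta$, which is nonnegative on $[y_0,\infty)$, yields $c(R)\le z_2$, so the proviso always holds. Likewise $g=\eta-z_1\xi$ yields $c(R)\ge z_1$.
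\end{proof}

\begin{thm}
Let Assumption \ref{ass:process} hold and let $\psi:[z_1,z_2]\to(0,\infty)$ be continuous and nonincreasing. Consider the reward $\tilde J_x(R,Q)=V_x(R,\psi(c(Q)))$ for stationary $Q$, and put $\tilde H(y)=\tilde J_x(R(y),R(y))=G_{\psi(c(y))}(y)$.
\begin{enumerate}[(i)]
\item The equilibrium thresholds are the solutions of $\psi(c(y))\,\ell(y)=K$, and there is at least one.
\item No maximizer of $\tilde H$ exceeds any equilibrium threshold.
\item Suppose in addition that, for all $p\in\psi([z_1,z_2])$ and $\lambda>0$, every critical point of $G_p-\lambda c$ in $(y_0,\infty)$ is a global maximizer. Then the supremum of $\tilde J_x(R,R)$ over stationary strategies is $\sup\tilde H$.
\end{enumerate}
\end{thm}

The hypothesis in (iii) follows from the first part of \cite[Assumption 7.6]{CNS}.

\begin{proof}
(i) The characterization follows from \eqref{eq:best} as before. The left side of the equation is continuous and tends to $0$ at $y_0$ and to $\infty$ at infinity.

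(ii) Let $y^g$ be an equilibrium threshold and $p=\psi(c(y^g))$. For $y>y^g$ we have $\tilde H(y)\le G_p(y)<G_p(y^g)=\tilde H(y^g)$.

(iii) Let $R$ be stationary, $z=c(R)$, $p=\psi(z)$ and $b=b(p)$. By \eqref{eq:renewal} we may take $x=y_0$. If $z\ge c(b)$, then $V_x(R,p)\le G_p(b)\le\tilde H(b)$ by \eqref{eq:best}. Otherwise take $y\in(y_0,b)$ with $c(y)>z$, and put
\[
\lambda=G_p'(y)/c'(y)>0,\qquad \rho=G_p(y)-\lambda c(y).
\]
Then $y$ is a critical point of $G_p-\lambda c$, so $G_p-\lambda c\le\rho$. This means that $p(w-y_0)-K\le\rho\xi(w)+\lambda\eta(w)$ for all $w\ge y_0$. Lemma \ref{lem:stock} now gives
\[
V_x(R,p)\le\rho+\lambda z\le G_p(y)\le\tilde H(y)+\hat z\,\big(\psi(z)-\psi(c(y))\big).
\]
As $z\ge z_1$, we may let $c(y)\downarrow z$ and obtain $V_x(R,p)\le\sup\tilde H$.
\end{proof}

\section{Example}\label{sec:example}

The first numerical example in \cite{CNS} is the logistic model
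\[
dX_t=\tfrac12X_t(3-X_t)\,dt+X_t\,dW_t,\qquad y_0=K=1,\qquad\varphi(z)=\frac1{1+z}.
\]
Here $s(x)=x^{-3}e^{x-1}$ and $m(x)=2xe^{1-x}$, so that
\[
\xi'(x)=\frac{2(e^x-1-x)}{x^3},\qquad \xi(x)=\log x+\sum_{n\ge1}\frac{2(x^n-1)}{n\,(n+2)!}.
\]
Thus $\xi(0+)=-\infty$, and $0$ is a natural boundary, not an entrance boundary. The rest of Assumption \ref{ass:process} holds, and this is enough.

\begin{proposition}
Theorems \ref{thm:game}, \ref{thm:control} and \ref{thm:comparison} remain true if the entrance condition is dropped from Assumption \ref{ass:process}.
\end{proposition}

\begin{proof}
Recurrence alone gives $\int_0^{y_0}s(v)\,dv=\infty$. The bound $\xi(0+)>-\infty$ was used only for the mean hitting times and in Lemma \ref{lem:time}. For a continuous $\chi:(0,\infty)\to[0,1]$ that vanishes near $0$, let
\[
\xi_\chi(x)=\int_{y_0}^xs(v)\int_0^v\chi(u)m(u)\,du\,dv .
\]
This function is bounded below and satisfies $\A\xi_\chi=\chi\le1$. Starting from $x\le y$, the expected integral of $\chi(X_t)$ up to the hitting time of $y$ is thus $\xi_\chi(y)-\xi_\chi(x)$. Letting $\chi\uparrow1$ recovers the mean hitting time $\xi(y)-\xi(x)$.

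Given $\delta\in(0,1)$, choose $\chi$ with $\int_0^\infty(1-\chi(u))m(u)\,du\le\delta M(y_0)$. Then $\xi_\chi\ge(1-\delta)\xi$ on $[y_0,\infty)$, and the proof of Lemma \ref{lem:time}, applied to $\xi_\chi$, gives
\[
(1-\delta)\,\E_x\sum_{n:\tau_n\le T}\xi(Y_n)\le T+\xi_\chi(x)-\xi_\chi(0+).
\]
So Lemma \ref{lem:time} holds with right side $T+o(T)$, which is all that Proposition \ref{prop:key} and Remark \ref{rem:first} use.
\end{proof}

In the example, \eqref{eq:equilibrium} reads $\ell(y)=1+k(y)$. At $y=5.13$ we have $\xi\approx5.85$ and $\xi'\approx2.41$, and both sides are approximately $1.7$. This agrees with the threshold $y^g\approx5.13$ reported in \cite{CNS}.

\end{document}
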